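\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{assump}{Assumption}[section]

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\YY{\mathcal{Y}}
\def\on{\mathbf{1}}
\def\dKL{d_{KL}}
\def\qbest{q^{\mathrm{best}}_{n}}
\def\bestofn{best-of-$n$}

\begin{document}

\title{A Short Proof of the Asymptotics of\\ Language Model Alignment with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A language model (LM) can be aligned with a reward by KL-constrained reinforcement learning, or by keeping the best of $n$ samples. Balasundaram and Rameshwar showed that for Markov outputs with $m$ transitions, local rewards, KL budget $m\delta$ and $n=\exp(m\delta)$, the KL-divergence between the two aligned distributions is $o(m)$. Their proof goes through the large deviations of Markov chains. We give a short proof that uses no large deviation principle and no law of large numbers. One extra sample and one application of H\"older's inequality give a bound that holds for every LM at every length, and the theorem follows by passing to the limit in this bound. We also show, by a four-state example, that a finiteness condition implicit in the original proof cannot be dropped.
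\end{abstract}

\section{Introduction}
\label{sec:intro}

For a fixed prompt, a language model (LM) is a probability distribution $Q$ on token sequences. Alignment seeks a distribution that earns a larger expected reward without straying far from $Q$. KL-constrained reinforcement learning (RL) does this optimally for a given budget of KL-divergence, and its solution is an exponential \emph{tilt} of $Q$. The \bestofn{} algorithm needs only samples: it draws $n$ responses and keeps one with the largest reward.

Yang \emph{et al.}~\cite{yang} proved that for $m$ i.i.d.\ tokens and additive rewards, the KL-divergence between the two aligned distributions is $o(m)$ when the budget is $\log n=m\delta$. Balasundaram and Rameshwar~\cite[Theorem~II.5]{br} extended this to Markov outputs, and theirs is the only proof of the Markov case that we know of. The non-asymptotic bound of Mroueh~\cite[Proposition~2]{mroueh} does not give the result, since in this regime it grows exponentially with $m$.

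The proof in~\cite{br} has several stages. It solves a flow-constrained optimization problem by Lagrange multipliers. It obtains a large deviation principle (LDP) for the average reward from Sanov's theorem for Markov chains and the contraction principle. It then matches the two resulting variational problems, and uses both halves of the LDP, with the convexity of the rate function, to locate the largest of $n$ rewards. This raises a question: \emph{Can the two alignment methods be compared directly, without finding the tail probabilities of the reward?} The proof also treats the tilting parameter as a finite constant, although the KL constraint makes it depend on $m$. This raises a second question: \emph{Does the theorem survive if the parameter is unbounded?}

\noindent\textbf{Our Contributions.} We answer the first question with an inequality for arbitrary LMs (Theorem~\ref{thm:oneshot}). The idea is to let one sample from a slightly weaker tilt compete against the $n$ samples from $Q$. An extra sample from $Q$ itself would win with probability at most $1/(n+1)$, and H\"older's inequality shows that the tilted sample still almost always loses. The theorem of~\cite{br} follows in a few lines (Theorem~\ref{thm:main}). The Markov structure enters only through the Perron--Frobenius theorem, which~\cite{br} also uses. The answer to the second question is negative (Theorem~\ref{thm:counter}); that example plays no part in the main proof.

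Several ingredients are borrowed. The reduction from KL-divergence to a gap in expected reward is \cite[Lemma~2]{yang}, and the bound $\log n$ on the divergence of \bestofn{} from $Q$ is a weak form of \cite[Theorem~3.1]{beirami}. Comparisons of \bestofn{} with a policy whose likelihood ratio is controlled appear in~\cite{huang,sriraman}, where they rest on rejection sampling. Changing measure by H\"older's inequality is the R\'enyi comparison bound of~\cite{acd,atarmerhav}. The facts about Perron eigenvalues and convex functions in Section~\ref{sec:rl} are classical \cite[Section~3.1]{dz}, \cite{wh}, \cite[Section~25]{rock}. We reprove what we need from these works. To our knowledge, Theorems~\ref{thm:oneshot} and~\ref{thm:counter} are new.

\section{Problem Formulation and Our Results}

\subsection{Notation and Assumptions}

A response is a sequence $y=(y_0,\dots,y_m)$ over a finite set $\YY$, and logarithms are natural. The first two assumptions describe the model of~\cite{br}.

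\begin{assump}
\label{as:markov}
The LM is $Q(y)=\pi_{y_0}\prod_{i=1}^m P_{y_{i-1}y_i}$, where $P$ is an irreducible aperiodic stochastic matrix with stationary distribution $\pi$.
\end{assump}

\begin{assump}
\label{as:reward}
The reward is $r(y)=\sum_{i=1}^m r_{y_{i-1}y_i}$, where $r_{ab}\ge0$. We write $\rho=\max_{a,b}r_{ab}$.
\end{assump}

For $t\in\RR$, define
\[
\psi_m(t)=\log\EE_Q[e^{tr}],\qquad q_t(y)=Q(y)\,e^{tr(y)-\psi_m(t)}.
\]
We write $\psi$ for $\psi_m$ when the length plays no role. Differentiating the finite sum gives $\psi'(t)=\EE_{q_t}[r]$ and $\psi''(t)=\operatorname{Var}_{q_t}(r)\ge0$. Taking logarithms in the definition of $q_t$ gives, for every distribution $q\ll Q$,
\begin{align}
\dKL(q,q_t)&=\dKL(q,Q)-t\,\EE_q[r]+\psi(t),\label{eq:gibbs}\\
\dKL(q_\beta,Q)&=\beta\psi'(\beta)-\psi(\beta),\label{eq:cost}\\
\dKL(q_\beta,q_\gamma)&=\psi(\gamma)-\psi(\beta)+(\beta-\gamma)\psi'(\beta).\label{eq:bregman}
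\end{align}
These identities hold for any $Q$ and $r$ on a finite set.

Let $\lambda_t$ be the spectral radius of the matrix $(G_t)_{ab}=P_{ab}e^{tr_{ab}}$. The function $\Lambda(t)=\log\lambda_t$ is analytic (Lemma~\ref{lem:limit}(a)), and we set
\[
D(t)=t\Lambda'(t)-\Lambda(t).
\]
The last assumption concerns the per-token budget $\delta>0$.

\begin{assump}
\label{as:finite}
There is a $\beta_*\in(0,\infty)$ with $D(\beta_*)=\delta$.
\end{assump}

This condition is not listed separately in~\cite{br}, but it is assumed there: $\beta_*$ is the parameter chosen in \cite[Theorem~III.2]{br} and used throughout the proof of the main theorem. The Appendix checks that the two definitions agree.

\subsection{Problem Formulation}

\textbf{KL-constrained RL:} The problem is to
\begin{equation}
\text{maximize }\EE_q[r]\ \text{ subject to }\dKL(q,Q)\le m\delta.
\tag{KL-RL}\label{eq:rl}
\end{equation}
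Let $\beta_m>0$ be such that $\dKL(q_{\beta_m},Q)=m\delta$. By \eqref{eq:gibbs} and \eqref{eq:cost}, every feasible $q$ satisfies
\[
\dKL(q,q_{\beta_m})\le\beta_m\big(\EE_{q_{\beta_m}}[r]-\EE_q[r]\big).
\]
So, whenever $\beta_m$ exists, $q_{\beta_m}$ is the unique solution of \eqref{eq:rl}.

\textbf{Best-of-$n$:} Draw independent responses $Y_1,\dots,Y_n\sim Q$ and return one of largest reward, breaking ties by any rule. The law of the output is $\qbest$.

In this notation, the questions of Section~\ref{sec:intro} read as follows.

\emph{(Q1)} Can $\dKL(\qbest,q_{\beta_m})=o(m)$ be deduced directly from the functions $\psi_m$, without an LDP?

\emph{(Q2)} Can Assumption~\ref{as:finite} be replaced by the mere existence of $\beta_m$?

\subsection{Our contributions towards (Q1)}

We begin with a bound that needs none of the three assumptions.

\begin{thm}
\label{thm:oneshot}
Let $Q$ be any distribution on a finite set and let $0\le r\le M$. For $n\ge1$ and $0<\gamma<\beta$, put $\epsilon=|\log n-\dKL(q_\beta,Q)|$. Then
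\begin{multline}
\dKL(\qbest,q_\beta)\le\epsilon+\beta\big(\psi'(\beta)-\psi'(\gamma)\big)\\
+\beta M e^{\epsilon-\dKL(q_\beta,q_\gamma)}.
\label{eq:oneshot}
\end{multline}
\end{thm}

Section~\ref{sec:bon} contains the proof. In the Markov model, the second term is a small multiple of $m$ when $\gamma$ is near $\beta$, while the third decays exponentially in $m$ for each fixed $\gamma<\beta_*$. This gives the main theorem of~\cite{br}.

\begin{thm}[{\cite[Theorem~II.5]{br}}]
\label{thm:main}
Under Assumptions~\ref{as:markov}--\ref{as:finite}, $\beta_m$ exists for all large $m$. If $\log n=m\delta+o(m)$, then
\[
\lim_{m\to\infty}\frac1m\,\dKL(\qbest,q_\beta)=0,
\]
both for $\beta=\beta_m$ and for $\beta=\beta_*$.
\end{thm}

The condition on $n$ includes $n=\exp(m\delta)$, rounded either way. We treat both parameters because~\cite{br} denotes them by the same symbol. The proof is in Section~\ref{sec:connect}.

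\subsection{Our contributions towards (Q2)}

The next result, proved in Section~\ref{sec:counter}, shows that Theorem~\ref{thm:main} is false without Assumption~\ref{as:finite}, even when \eqref{eq:rl} is solved by a finite tilt at every large length.

\begin{thm}
\label{thm:counter}
There are a four-state LM and a positive reward, satisfying Assumptions~\ref{as:markov} and~\ref{as:reward}, with the following property. For every $\delta\in(4,5)$, the parameter $\beta_m$ exists for all large $m$, and yet for $\log n=m\delta+o(m)$,
\[
\liminf_{m\to\infty}\frac1m\,\dKL(\qbest,q_{\beta_m})\ge1.
\]
\end{thm}

\section{Long-Term Behavior of the KL-Constrained RL Solution}
\label{sec:rl}

We use the Perron--Frobenius theorem in the following form \cite[Section~8.3]{meyer}: the spectral radius of an irreducible nonnegative matrix is positive, is a simple root of the characteristic polynomial, and has an eigenvector with strictly positive entries.

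\begin{lem}
\label{lem:limit}
Let Assumptions~\ref{as:markov} and~\ref{as:reward} hold.

(a) $\Lambda$ is real analytic and convex. If $t_m\to t\in\RR$, then $\psi_m(t_m)/m\to\Lambda(t)$ and $\psi_m'(t_m)/m\to\Lambda'(t)$.

(b) Under Assumption~\ref{as:finite}, $\Lambda$ is strictly convex, $\beta_m$ exists for all large $m$, and $\beta_m\to\beta_*$.
\end{lem}

\begin{proof}
(a) The spectral radius $\lambda_t>0$ is continuous in $t$ and is a simple root of a polynomial with coefficients analytic in $t$. Hence $\Lambda$ is analytic, by the implicit function theorem.

Summing over responses gives $e^{\psi_m(t)}=\pi^\top G_t^m\on$. The all-ones vector $\on$ lies between two positive multiples of the Perron eigenvector of $G_t$, so $\psi_m(t)=m\Lambda(t)+O(1)$ for each fixed $t$. In particular, $\Lambda$ is convex. Since $0\le\psi_m'\le\rho m$, we also get $\psi_m(t_m)/m\to\Lambda(t)$. Finally, for $u>0$, convexity places $\psi_m'(t_m)$ between
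\[
\frac{\psi_m(t_m)-\psi_m(t_m-u)}{u}\ \text{ and }\ \frac{\psi_m(t_m+u)-\psi_m(t_m)}{u}.
\]
Divide by $m$, let $m\to\infty$, and then let $u\to0$.

(b) We have $D(0)=0<D(\beta_*)$ and $D'(t)=t\Lambda''(t)$. So the analytic function $\Lambda''\ge0$ is not identically zero, and its zeros are isolated. Thus $\Lambda$ is strictly convex and $D$ is strictly increasing on $[0,\infty)$. By \eqref{eq:cost} and (a), the functions $D_m(t)=\dKL(q_t,Q)/m$ are continuous and nondecreasing on $[0,\infty)$ and converge pointwise to $D$. For $0<u<\beta_*$ and large $m$, we therefore have $D_m(\beta_*-u)<\delta<D_m(\beta_*+u)$. Hence $\beta_m$ exists and $|\beta_m-\beta_*|<u$.
\end{proof}

\begin{remark}
Conversely, by (a), any finite limit point of $(\beta_m)$ solves $D(t)=\delta$. So Assumption~\ref{as:finite} says exactly that the parameters $\beta_m$ exist for large $m$ and stay bounded.
\end{remark}

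\section{A Finite-Length Bound for Best-of-$n$}
\label{sec:bon}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Let $T=\max_{1\le i\le n}r(Y_i)$. A response can be returned only if it was sampled, so $\qbest\le nQ$ and $\dKL(\qbest,Q)\le\log n$. By \eqref{eq:gibbs} and \eqref{eq:cost},
\begin{equation}
\dKL(\qbest,q_\beta)\le\epsilon+\beta\big(\psi'(\beta)-\EE[T]\big).
\label{eq:gap}
\end{equation}

To bound $\EE[T]$ from below, draw one more independent response $Y_0\sim Q$, and set
\[
A=\{r(Y_0)>T\},\qquad L=e^{\gamma r(Y_0)-\psi(\gamma)}.
\]
At most one of the $n+1$ samples can strictly beat all the others, so $\PP(A)\le1/(n+1)<1/n$ by symmetry. The likelihood ratio $L$ has mean $1$, is independent of $T$, and satisfies $\EE[L\,r(Y_0)]=\psi'(\gamma)$. Hence
\begin{equation}
\psi'(\gamma)-\EE[T]=\EE\big[L\,(r(Y_0)-T)\big]\le M\,\EE[L\on_A].
\label{eq:duel}
\end{equation}

Put $\theta=1-\gamma/\beta\in(0,1)$. H\"older's inequality with exponents $\beta/\gamma$ and $1/\theta$ gives
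\begin{align}
\EE[L\on_A]&\le\big(\EE[L^{\beta/\gamma}]\big)^{1-\theta}\,n^{-\theta}\nonumber\\
&=\exp\big((1-\theta)\psi(\beta)-\psi(\gamma)-\theta\log n\big)\nonumber\\
&\overset{(a)}{\le}\exp\big(\epsilon+\psi(\beta)-\psi(\gamma)-(\beta-\gamma)\psi'(\beta)\big)\nonumber\\
&\overset{(b)}{=}\exp\big(\epsilon-\dKL(q_\beta,q_\gamma)\big).
\label{eq:holder}
\end{align}
Here $(a)$ uses $\log n\ge\beta\psi'(\beta)-\psi(\beta)-\epsilon$ and $\theta\beta=\beta-\gamma$, and $(b)$ is \eqref{eq:bregman}. Substituting \eqref{eq:duel} and \eqref{eq:holder} into \eqref{eq:gap} gives \eqref{eq:oneshot}.
\end{proof}

\section{Connecting the Two Solutions}
\label{sec:connect}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:limit}(b), $\beta_m$ exists for large $m$, and $\beta\to\beta_*$ for either choice of $\beta$. Fix $\gamma\in(0,\beta_*)$ and, for large $m$, apply Theorem~\ref{thm:oneshot} with $M=\rho m$. By Lemma~\ref{lem:limit}(a) and \eqref{eq:cost}, we have $\dKL(q_\beta,Q)/m\to\delta$, so $\epsilon=o(m)$. In the same way, \eqref{eq:bregman} gives
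\[
\frac1m\dKL(q_\beta,q_\gamma)\to\Lambda(\gamma)-\Lambda(\beta_*)+(\beta_*-\gamma)\Lambda'(\beta_*),
\]
which is positive because $\Lambda$ is strictly convex. The last term of \eqref{eq:oneshot} therefore tends to $0$, and
\[
\limsup_{m\to\infty}\frac1m\dKL(\qbest,q_\beta)\le\beta_*\big(\Lambda'(\beta_*)-\Lambda'(\gamma)\big).
\]
The right-hand side tends to $0$ as $\gamma\uparrow\beta_*$. Since KL-divergence is nonnegative, the theorem follows.
\end{proof}

\begin{remark}
The proof uses neither the aperiodicity of $P$ nor the stationarity of $\pi$. Theorem~\ref{thm:main} thus holds for every irreducible chain and every initial distribution, such as a fixed start state.
\end{remark}

\section{Failure of Closeness for Unbounded Tilts}
\label{sec:counter}

The example has three top responses with equally spaced rewards. Best-of-$n$ selects the middle one, while every tilt neglects it.

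\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\YY=\{0,1,2,3\}$ and $(c_1,c_2,c_3)=(1,4,5)$. For $i\in\{1,2,3\}$, set
\begin{align*}
P_{ii}&=e^{-c_i}, & P_{i0}&=1-e^{-c_i}, & P_{0i}&=1/3,\\
r_{ii}&=7, & r_{i0}&=7+i, & r_{0i}&=1.
\end{align*}
All other transitions have probability $0$ and reward $1$. This chain is irreducible and aperiodic.

Consider a response of positive probability. If it leaves state $0$ exactly $k\ge1$ times, then it enters $0$ at most $k+1$ times, so its reward is at most $7m+3(k+1)-6k\le7m$. Otherwise, it is either constant, with reward $7m$, or one of the responses $w_i=(i,\dots,i,0)$, for which
\[
r(w_i)=7m+i,\qquad Q(w_i)=\Theta(e^{-c_im}).
\]
So $w_3$ is the unique best response and $w_2$ is the unique second best.

As $t$ runs from $0$ to $\infty$, $\dKL(q_t,Q)$ moves continuously from $0$ to $-\log Q(w_3)=5m+O(1)$. Since $\delta<5$, the parameter $\beta_m$ exists for large $m$.

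Best-of-$n$ returns $w_2$ whenever $w_2$ is sampled and $w_3$ is not. Since $4<\delta<5$,
\[
\qbest(w_2)\ge1-e^{-nQ(w_2)}-nQ(w_3)\to1.
\]
On the other hand, $2r(w_2)=r(w_1)+r(w_3)$, so for every $t$,
\[
q_t(w_2)\le\frac{q_t(w_2)}{\sqrt{q_t(w_1)q_t(w_3)}}=\frac{Q(w_2)}{\sqrt{Q(w_1)Q(w_3)}}.
\]
The last ratio does not depend on $t$ and is $\Theta(e^{-m})$. The data processing inequality, applied to the indicator of $w_2$, now gives
\begin{align*}
\dKL(\qbest,q_{\beta_m})&\ge\qbest(w_2)\log\frac1{q_{\beta_m}(w_2)}-\log2\\
&\ge(1-o(1))\,m.\qedhere
\end{align*}
\end{proof}

\section{Conclusions}

The asymptotic closeness of \bestofn{} and KL-constrained RL for Markov LMs follows from a single finite-length inequality, proved by symmetry and H\"older's inequality. The Markov property serves only to show that $\psi_m/m$ has a smooth, strictly convex limit. Closeness can fail when the tilting parameter is unbounded. Since Theorem~\ref{thm:oneshot} assumes nothing about dependence between tokens, it may also be useful for the mixing sources proposed for study in~\cite{br}.

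\section{AI Use Statement}

This paper, including its proofs, was written by Claude, an AI model developed by Anthropic. The proofs have not been formally verified.

\appendix[The Two Definitions of the Limiting Parameter]

In \cite[Theorem~III.2]{br}, the parameter $\beta$ is chosen so that
\[
\dKL(p,P):=\sum_{a,b}\mu_ap_{ab}\log\frac{p_{ab}}{P_{ab}}=\delta.
\]
Here $p_{ab}=(G_\beta)_{ab}h_b/(\lambda_\beta h_a)$, where $h$ is the Perron eigenvector of $G_\beta$, and $\mu$ is the stationary distribution of $p$. We check that $\dKL(p,P)=D(\beta)$, so that the existence of this parameter is Assumption~\ref{as:finite}. The identity is also \cite[Lemma~V.3]{br}; we need it only to compare hypotheses.

Let $s=\sum_{a,b}\mu_ap_{ab}r_{ab}$. The terms $\log h_b-\log h_a$ average to zero by stationarity, so $\dKL(p,P)=\beta s-\Lambda(\beta)$. The law $q$ of $m$ steps of the chain $p$, started from $\mu$, has $\EE_q[r]=ms$ and $\dKL(q,Q)=m\,\dKL(p,P)+O(1)$. Divide \eqref{eq:gibbs} by $m$ and use Lemma~\ref{lem:limit}(a) to obtain
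\[
0\le\beta s-\Lambda(\beta)-ts+\Lambda(t)\qquad\text{for all }t\in\RR.
\]
The right-hand side vanishes at $t=\beta$, so its derivative vanishes there too. Hence $s=\Lambda'(\beta)$ and $\dKL(p,P)=D(\beta)$.

\end{document}
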